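\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BV}{\mathcal{B}_V}

\title{Optimal Adaptive Certificates for Calibration Error\\ Under Bounded Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how tightly the $L_1$ calibration error of a binary classifier can be certified from $n$ samples when its calibration function has variation at most $V$. The certificate of Ciosek et al.\ (2025) adds a term of order $V^{1/2}(\log n/n)^{1/4}$ for every classifier. We give a confidence interval that is valid under the same assumption, for every sample size and score distribution, and whose length adapts to the classifier. The length is always $O((V/(n\log n))^{1/3})$, and it falls to $O(n^{-1/2})$ when the calibration curve crosses the diagonal transversally. In that case a variant is asymptotically as short as the normal interval of an oracle that knows the sign of the miscalibration. A second certificate covers nearly calibrated classifiers. We prove matching lower bounds, logarithms included.
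\end{abstract}

\section{Introduction}
Before acting on the probabilities output by a classifier, a user may want a guarantee that they are close to the true frequencies. No informative guarantee on the $L_1$ calibration error is possible without an assumption \citep{gupta,lee}. \citet[Proposition 1]{ciosek} showed that a bound $V$ on the variation of the calibration function is enough. This covers all monotone calibration functions and does not require changing the classifier.

Their certificate reconstructs the calibration function and adds the worst-case reconstruction error, of order $V^{1/2}(\log n/n)^{1/4}$. A better reconstruction would still be charged its worst-case error on every classifier. Yet the calibration error is a plain expectation once the \emph{sign} of the miscalibration is known, and for many classifiers this sign is in doubt only on a small set of scores. We turn this observation into a certificate that stays valid for all classifiers of bounded variation.

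\paragraph{Contributions}
\begin{enumerate}
\item \textbf{An adaptive certified interval.} Its length is governed by how often the miscalibration is close to zero, which the user need not know (Proposition~\ref{prop-main}). For transversal crossings, validity over the whole class costs nothing to first order (Corollary~\ref{cor-oracle}).
\item \textbf{A certificate for nearly calibrated classifiers.} Its gap shrinks with the true error, down to $V^{1/5}n^{-2/5}$ (Proposition~\ref{prop-small}).
\item \textbf{Matching lower bounds.} The first rate is optimal jointly in the sample size, the variation, the margin profile defined below and the confidence level. At fixed confidence, the better of the two certificates is optimal at every error level (Proposition~\ref{prop-lower}).
\end{enumerate}

\section{Preliminaries}
\paragraph{Calibration Function} Let $P$ be the law of a score $s\in[0,1]$ and a label $y\in\{0,1\}$. Write
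\[
\eta(s)=\E[y\mid s],\qquad \Delta=\eta(s)-s,\qquad Z=y-s .
\]
The class $\BV$ consists of the laws for which $\eta$ has a version with total variation at most $V$ on $[0,1]$. The score distribution is arbitrary and may have atoms.

\paragraph{Datasets} We observe $n$ independent draws from $P$. Procedures may be randomized. They know $V\ge1$ and the error probability $\delta$.

\paragraph{Main Objective} The target is
\[
\boxed{\CE=\E|\Delta|.}
\]
A \emph{certificate} on a class is a statistic $U$ with $P(U\ge\CE)\ge1-\delta$ for every $P$ in the class. Its \emph{gap} is $U-\CE$. Our validity claims hold for all $n$, $V$ and $\delta$. Our rates are stated in the range
\begin{equation}\label{eq-range}
n\ge n_0,\qquad 1\le V\le\sqrt n,\qquad \exp(-n^{1/20})\le\delta\le1/8,
\end{equation}
where $n_0$ is an absolute constant. (For $V>\sqrt n$ the bound of \citet{ciosek} exceeds one.) Unless we say otherwise, $\lesssim$ and $\asymp$ hide absolute constants.

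\section{Structure of Results}
\paragraph{Margin Profiles} A \emph{margin profile} is a concave nondecreasing function $\Phi:[0,\infty)\to[0,1]$ with $\Phi(1)=1$. In the spirit of \citet{mammen}, let
\[
\BV(\Phi)=\{P\in\BV:\ P(|\Delta|\le t)\le\Phi(t)\text{ for all }t\ge0\}.
\]
The profile $\Phi\equiv1$ gives all of $\BV$. Concavity implies $\Phi(ct)\le c\Phi(t)$ for $c\ge1$, and $\Phi(t)\ge t$ on $[0,1]$.

\paragraph{Rates} Define $\rho_\Phi>0$, $r_\Phi$ and $r_{\max}$ by
\begin{equation}\label{eq-rate}
\rho_\Phi^3\,\Phi(\rho_\Phi)=\frac{V}{n\log n},\qquad r_\Phi=\rho_\Phi\,\Phi(\rho_\Phi),\qquad r_{\max}=\Big(\frac{V}{n\log n}\Big)^{1/3}.
\end{equation}
In the range \eqref{eq-range} we have $r_\Phi\le r_{\max}\le\rho_\Phi\le r_{\max}^{3/4}$. For $\varepsilon\in[0,1]$ also define
\[
q(\varepsilon)=\Big(\frac{V\,(e+n\varepsilon^2)}{n^2\log(e+n\varepsilon^2)}\Big)^{1/5}.
\]
Table~\ref{tab-rates} lists the main special cases of our results.

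\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
\textbf{Classifiers in $\BV$} & \textbf{Order of the optimal gap}\\\hline
all & $(V/(n\log n))^{1/3}$\\
$P(|\Delta|\le t)\le \Gamma t^\alpha$, \ $0<\alpha<1$ & $(V/(n\log n))^{(1+\alpha)/(3+\alpha)}$\\
$P(|\Delta|\le t)\le \Gamma t$ & $n^{-1/2}+(V/(n\log n))^{1/2}$\\
$\CE\le\varepsilon$ & $\min\{q(\varepsilon),r_{\max}\}$\\
$\CE=0$ & $V^{1/5}n^{-2/5}$
\end{tabular}
\caption{Rates for fixed $\delta$, $\alpha$ and $\Gamma\ge1$. One certificate, valid on all of $\BV$, attains every row. The additive term of \citet{ciosek} has order $V^{1/2}(\log n/n)^{1/4}$ in every row.}
\label{tab-rates}
\end{table}

\paragraph{Main Proof Technique} We learn a sign function $\sigma$ and write $\CE=\E[\sigma Z]+R$. The first term is estimated by an average on validation data. To bound the \emph{regret} $R$, we replace $|x|$ by a band-limited majorant, which can be estimated without bias in each bucket. The key point is that the second moment of this estimate is bounded by a multiple of the amount by which the majorant exceeds $|x|$ (Lemma~\ref{lem-self}). This excess pays for the fluctuations, so no worst-case allowance for them is needed.

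\paragraph{Concentration} Besides the Chernoff, Hoeffding and Bernstein inequalities, we use the function $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ of \citet{catoni}. It is odd and satisfies $e^{\psi(x)}\le1+x+x^2/2$. For independent $X_i$ and $\lambda,\ell>0$, the exponential Markov inequality therefore gives, with probability at least $1-2e^{-\ell}$,
\begin{equation}\label{eq-catoni}
\Big|\frac1\lambda\sum_i\psi(\lambda X_i)-\sum_i\E X_i\Big|\le\frac\lambda2\sum_i\E X_i^2+\frac\ell\lambda .
\end{equation}

\section{Measuring Calibration Under an Unknown Margin}\label{sec-main}
Fix a power of two $N$ with $4N<n$ and a number $\delta_1\in(0,1)$. Put
\[
W=V+1,\quad \ell=\log(9N/\delta_1),\quad L=\tfrac15\log N,\quad D=\sqrt{\ell L},\quad A=6(D+5)^6+10e^{L}.
\]
We use three disjoint training sets, of sizes $N-1$, $N$ and $2N$, and a separate validation set of size $M=n-4N$. All points are ordered by score, with ties broken by independent uniform variables. A \emph{scale} is a power of two $k$ with $6\ell\le k\le N$. If $n$ is too small for a scale to exist, we output $[0,1]$.

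\paragraph{Buckets and Signs} At scale $k$, cut at every $k$-th point of the first training set. This gives $m=N/k$ buckets. For a bucket $B$, let $\sigma_B\in\{-1,1\}$ be the sign of the sum of $Z_i$ over the points of the second training set in $B$, with $+1$ for a zero sum. Let $\sigma_k$ be the function equal to $\sigma_B$ on $B$. With expectations taken over a fresh point, define
\[
\theta_B=m\,\E[Z1_B],\qquad \CE_k=\frac1m\sum_B|\theta_B|,\qquad \Lambda_k=\E[\sigma_kZ]=\frac1m\sum_B\sigma_B\theta_B .
\]
We have $\Lambda_k\le\CE_k\le\CE$. The regret is $R_k=\CE-\Lambda_k$.

\paragraph{A Smooth Absolute Value} Using the probability density $\kappa(u)=\frac{3}{2\pi}(\sin u/u)^4$, define
\[
g(x)=\int|x-u|\,\kappa(u)\,du,\qquad \beta(x)=g(x)-|x|,\qquad g_0(x)=g(x)-g(0).
\]
For a \emph{resolution} $\rho>0$, the excess at scale $k$ is $b_\rho=\frac\rho m\sum_B\beta(\theta_B/\rho)$. The next three lemmas are proved in Appendix~\ref{app-aux}.

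\begin{lemma}[Smooth Absolute Value]\label{lem-g}
The function $g$ is entire and has the following properties on $\mathbb R$.
\begin{enumerate}
\item[(i)] $\beta$ is even, $1$-Lipschitz and nonincreasing in $|x|$, and $(|x|+5)^{-4}\le\beta(x)\le\min\{1,1/(4x^2)\}$.
\item[(ii)] $0\le g''\le1$, and $|g^{(j)}|\le4^{j-1}$ for $j\ge1$. For $j\ge2$, $g^{(j)}(x)^2\le10\cdot16^j\beta(x)$.
\item[(iii)] $0\le g_0(x)\le|x|\le g_0(x)+\sqrt{5g_0(x)}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Buckets and Signs]\label{lem-buckets}
With probability at least $1-4Ne^{-\ell}$, every bucket at every scale satisfies
\begin{equation}\label{eq-good}
\tfrac12\le mP(B)\le2,\qquad\text{and}\qquad |\theta_B|\le3\sqrt{\ell/k}\ \text{ if }\ \sigma_B\theta_B<0 .
\end{equation}
On this event, if $P\in\BV(\Phi)$, then $\CE\le\CE_k+W/m$ and $b_\rho\le4\rho\Phi(\rho)+W/m$ for all $\rho>0$.
\end{lemma}

From now on we condition on the first two training sets and assume \eqref{eq-good}.

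\paragraph{Unbiased Estimation in a Bucket} Draw $N'\sim\mathrm{Poisson}(N)$ and keep the first $N'$ points of the third training set. If $N'>2N$, we output $[0,1]$. This has probability at most $e^{-N/3}\le e^{-\ell}$. We add it to the failure probability and analyze the procedure as if the third set were infinite. The kept points in different buckets are then independent.

Let $e_j$ be the $j$-th elementary symmetric polynomial, with $e_0=1$. For an entire function $f$, define the finite sum
\[
\widehat f(B,\rho)=\sum_{j\ge0}f^{(j)}(0)\;e_j\Big(\frac{Z_i}{k\rho}:\ i\text{ a kept point in }B\Big).
\]
Put $x_B=\theta_B/\rho$ and $v_B=N\E[Z^21_B]/(k\rho)^2$. By \eqref{eq-good}, $v_B\le2/(k\rho^2)$.

\begin{lemma}[Moments]\label{lem-poisson}
If $f$ is entire, real on $\mathbb R$, and $|f^{(j)}(0)|\le4^j$ for all $j$, then
\[
\E\widehat f(B,\rho)=f(x_B),\qquad \E\widehat f(B,\rho)^2=\sum_{j\ge0}f^{(j)}(x_B)^2\,\frac{v_B^j}{j!}.
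\]
\end{lemma}

We apply this to $f_B(x)=g(x)-\sigma_Bx$. Write $X_{B,\rho}=\widehat{f_B}(B,\rho)$ and $\rho_k=\sqrt{32/(kL)}$.

\begin{lemma}[The Excess Controls the Second Moment]\label{lem-self}
If $\rho\ge\rho_k$, then both $\E X_{B,\rho}$ and $\E X_{B,\rho}^2$ are at most $A\beta(x_B)$.
\end{lemma}
\begin{proof}
Write $x=x_B$, $v=v_B$ and $u=f_B(x)=\E X_{B,\rho}$. If $\sigma_Bx\ge0$, then $u=\beta(x)\le1$. Otherwise $u=\beta(x)+2|x|$, and \eqref{eq-good} gives $|x|\le3\sqrt{\ell L/32}\le D$. In both cases Lemma~\ref{lem-g}(i) yields
\[
u\le1+2D,\qquad u\le(1+2D)(D+5)^4\beta(x)\le A\beta(x).
\]
Since $f_B\ge0$ and $f_B''\le1$, we have $0\le f_B(x-f_B'(x))\le u-f_B'(x)^2/2$, so $f_B'(x)^2\le2u$. Also $16v\le L\le D$. By Lemmas~\ref{lem-poisson} and~\ref{lem-g}(ii),
\[
\E X_{B,\rho}^2\le u^2+2uv+10e^{16v}\beta(x)\le(1+3D)u+10e^L\beta(x)\le A\beta(x).\qedhere
\]
\end{proof}

\paragraph{Bounding the Regret} At scale $k$, compute
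\[
S_\rho=\frac{2A\rho}{m}\sum_B\psi\Big(\frac{X_{B,\rho}}{2A}\Big)\quad\text{for }\rho\in\{\rho_k,4\rho_k\},\qquad d_k=\frac{2A\ell\rho_k}{m},
\]
and set
\[
R_k^+=S_{\rho_k}+d_k+\frac Wm,\qquad R_k^-=2S_{\rho_k}-S_{4\rho_k}-6d_k .
\]
The lower endpoint combines the two resolutions so as to reverse the sign of the excess.

\begin{lemma}[Regret Interval]\label{lem-regret}
Let $P\in\BV$. With probability at least $1-\delta_1$, at every scale we have $R_k^-\le R_k\le R_k^+$ and $R_k\le A(R_k^+-R_k^-)$. On the same event, for every $\Phi$ with $P\in\BV(\Phi)$,
\begin{equation}\label{eq-length}
R_k^+-R_k^-\le80\,\rho_k\Phi(\rho_k)+3W/m+12d_k .
\end{equation}
\end{lemma}
\begin{proof}
Let $R'=\CE_k-\Lambda_k$. By Lemma~\ref{lem-buckets}, $R'\le R_k\le R'+W/m$. By Lemma~\ref{lem-poisson}, $\frac\rho m\sum_B\E X_{B,\rho}=R'+b_\rho$ for every $\rho$. Now write $\rho=\rho_k$, and apply \eqref{eq-catoni} with $\lambda=1/(2A)$ at both resolutions. Lemma~\ref{lem-self} gives
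\begin{equation}\label{eq-two}
\tfrac34b_\rho-d_k\le S_\rho-R'\le\tfrac54b_\rho+d_k,\qquad
\tfrac34b_{4\rho}-4d_k\le S_{4\rho}-R'\le\tfrac54b_{4\rho}+4d_k .
\end{equation}
There are at most $N$ scales. Counting also Lemma~\ref{lem-buckets} and the event $N'>2N$, the failure probability is at most $(8N+1)e^{-\ell}\le\delta_1$.

The first inequality in \eqref{eq-two} gives $R_k^+\ge R'+W/m\ge R_k$. Since $\beta$ is nonincreasing in $|x|$, we have $b_{4\rho}\ge4b_\rho$. Hence
\[
R_k^-\le R'+\tfrac52b_\rho-\tfrac34b_{4\rho}\le R'\le R_k .
\]
Next, $R_k^+-R_k^-=S_{4\rho}-S_\rho+7d_k+W/m$, so \eqref{eq-two} implies
\[
b_\rho+W/m\ \le\ R_k^+-R_k^-\ \le\ \tfrac54b_{4\rho}+12d_k+W/m .
\]
The right inequality gives \eqref{eq-length}, by Lemma~\ref{lem-buckets} and $\Phi(4\rho)\le4\Phi(\rho)$. Lemma~\ref{lem-self} gives $R'\le Ab_\rho$, so the left inequality gives $R_k\le A(R_k^+-R_k^-)$.
\end{proof}

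\paragraph{Bounding the Calibration Error} Let $\hat k$ minimize $R_k^+-R_k^-$. Let $\bar\xi$ be the average of $\xi=\sigma_{\hat k}Z$ over the validation set. For a half-width $w$, we output
\begin{equation}\label{eq-interval}
I=\big[\,\bar\xi+R^-_{\hat k}-w,\ \ \bar\xi+R^+_{\hat k}+w\,\big]\cap[0,1].
\end{equation}

\begin{prop}[Adaptive CE Interval under Bounded Variation]\label{prop-main}
Take $N\in(n/16,n/8]$, $\delta_1=\delta/2$ and $w=\sqrt{2\log(4/\delta)/M}$. For every $P\in\BV$ there is an event of probability at least $1-\delta$ on which $\CE\in I$. In the range \eqref{eq-range}, on the same event,
\[
|I|\ \lesssim\ r_\Phi+\sqrt{\frac{\log(1/\delta)}{n}}\qquad\text{for every $\Phi$ with $P\in\BV(\Phi)$.}
\]
In particular $|I|\lesssim r_{\max}$.
\end{prop}
\begin{proof}
Given the training data, the validation values of $\xi$ are independent, lie in $[-1,1]$ and have mean $\Lambda_{\hat k}$. By Hoeffding's inequality, $|\bar\xi-\Lambda_{\hat k}|\le w$ with probability at least $1-\delta/2$. Coverage follows from Lemma~\ref{lem-regret} and $\CE=\Lambda_{\hat k}+R_{\hat k}$.

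For the length, it suffices to bound \eqref{eq-length} at one scale. Let $k_*=1/(\rho_\Phi^2\log n)$ and let $k$ be the power of two in $(k_*/2,k_*]$. The bounds on $\rho_\Phi$ after \eqref{eq-rate} give $n^{1/4}/\sqrt{\log n}\le k_*\le n^{2/3}$. Since $\ell\lesssim n^{1/20}$, this $k$ is a scale for $n\ge n_0$. We have $\rho_k\asymp\rho_\Phi$, so
\[
\rho_k\Phi(\rho_k)\asymp r_\Phi,\qquad \frac Wm\asymp\frac{V}{n\rho_\Phi^2\log n}=r_\Phi .
\]
Finally, $A\ell\lesssim\ell^4L^3+N^{1/5}\ell\lesssim n^{1/4}$ and $\rho_k\lesssim(V/n)^{1/4}$. Thus $d_k\lesssim V^{1/4}/m\le W/m$.
\end{proof}

The interval does not depend on $\Phi$. The proof that its lower endpoint is valid does not use bounded variation, so that endpoint is valid for every $P$.

\paragraph{Matching an Oracle} An oracle that knew $\operatorname{sign}\Delta$ would average $\operatorname{sign}(\Delta)Z$. If $\Delta\ne0$ almost surely, this variable has variance $\tau_P^2=\E Z^2-\CE^2$. The oracle's normal interval has length $2z_{\delta/2}\tau_P/\sqrt n$, where $z_{\delta/2}$ is the upper $\delta/2$ normal quantile. For a linear profile and fixed $V$, the logarithm in \eqref{eq-rate} makes $r_\Phi$ negligible compared with $n^{-1/2}$. A vanishing fraction of the data then suffices for training.

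\begin{corollary}[Oracle Length]\label{cor-oracle}
Fix $V$ and $\delta$. There is an interval with coverage at least $1-\delta$ on $\BV$ for every $n$, such that
\[
\sqrt n\,|I|\le2z_{\delta/2}\,\tau_P+o_P(1).
\]
For each fixed $\Gamma$, this holds uniformly over $P\in\BV$ with $P(|\Delta|\le t)\le\Gamma t$ for all $t\ge0$.
\end{corollary}
The proof is in Appendix~\ref{app-oracle}.

\paragraph{When Is the Margin Favorable?} A linear profile holds if the scores have a bounded density and $\eta$ is continuously differentiable with $\eta'(s)\neq1$ wherever $\eta(s)=s$. This is what we mean by transversal crossing. The user does not have to check it, because the margin affects only the length of the interval.

\section{Measuring Calibration Near Zero Error}\label{sec-small}
A perfectly calibrated classifier has only the profile $\Phi\equiv1$, so Proposition~\ref{prop-main} promises only $r_{\max}$ for it. We do better by using the quadratic behavior of $g_0$ near zero.

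\paragraph{The Certificate} Take $N$ and $\delta_1$ as in Proposition~\ref{prop-main}. Let $k_1$ be the least power of two that is at least $\max\{6\ell,N^{3/5}W^{-4/5}\}$. For each $j\ge1$ with $k=2^{j-1}k_1\le N$, use the buckets at scale $k$ and the resolution $\rho=\sqrt{32/(kj\log2)}$. Set
\[
\epsilon_j=2^j\sqrt{\frac{2}{\delta N}},\qquad
H_j^+=\Big(\frac\rho m\sum_B\widehat{g_0}(B,\rho)+\epsilon_j\Big)_+,\qquad
U_j=H_j^++\sqrt{5\rho H_j^+}+\frac Wm .
\]
Let $U$ be the minimum of $1$ and all the $U_j$, with $U=1$ if $N'>2N$.

\begin{prop}[CE Upper Bound Near Zero Error]\label{prop-small}
For every $P\in\BV$ there is an event of probability at least $1-\delta$ on which $U\ge\CE$. In the range \eqref{eq-range}, on the same event, $U-\CE\le C_\delta\,q(\varepsilon)$ for every $\varepsilon\in[\CE,1]$. The constant $C_\delta$ depends only on $\delta$.
\end{prop}
\begin{proof}
The statistic $\frac\rho m\sum_B\widehat{g_0}(B,\rho)$ has mean $H_j=\frac\rho m\sum_Bg_0(x_B)$. We have $16v_B\le j\log2$ and $\sum_Bv_B\le N/(k\rho)^2$. By Lemmas~\ref{lem-poisson} and~\ref{lem-g}(ii), its variance is at most
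\[
\frac{\rho^2}{m^2}\sum_Bv_Be^{16v_B}\le\frac{2^j}{N}.
\]
By Chebyshev's inequality, $H_j\le H_j^+\le H_j+2\epsilon_j$ except with probability $\delta2^{-j-1}$. Together with \eqref{eq-good} and $N'\le2N$, these events all hold with probability at least $1-\delta$. Lemma~\ref{lem-g}(iii) and Cauchy--Schwarz give $H_j\le\CE_k\le H_j+\sqrt{5\rho H_j}$. With Lemma~\ref{lem-buckets}, this gives
\begin{equation}\label{eq-small}
0\le U_j-\CE\le2\epsilon_j+\sqrt{5\rho(\varepsilon+2\epsilon_j)}+W/m .
\end{equation}

In the rest of the proof, constants may depend on $\delta$. Since $V\le\sqrt n$, we have $k_1\asymp n^{3/5}V^{-4/5}$. Put $t=e+n\varepsilon^2$ and $q=q(\varepsilon)$, and choose $j$ with $2^{j-1}\le(t/\log t)^{1/5}<2^j$. Then $j\asymp\log t$ and $k\asymp nq/V$. Also $k\le N$ for $n\ge n_0$, because $k$ is at most an absolute multiple of $n^{4/5}$. We obtain
\[
\epsilon_j\lesssim\frac Wm\asymp q,\qquad \varepsilon+2\epsilon_j\lesssim\sqrt{\frac tn},\qquad \rho^2\asymp\frac{V}{nq\log t}=\frac{nq^4}{t}.
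\]
So each term on the right of \eqref{eq-small} is $O(q)$.
\end{proof}

Running both constructions at level $\delta/2$ and keeping the smaller upper bound gives one certificate that attains every row of Table~\ref{tab-rates}.

\section{Limits on Measuring Calibration}
\begin{prop}[Matching Lower Bounds]\label{prop-lower}
There is an absolute constant $c>0$ such that the following hold in the range \eqref{eq-range}.
\begin{enumerate}
\item[(a)] For every profile $\Phi$ and every certificate $U$ on $\BV(\Phi)$, some $P\in\BV(\Phi)$ satisfies
\[
P\Big(U-\CE\ge c\big(r_\Phi+\sqrt{\log(1/\delta)/n}\big)\Big)\ge\tfrac12 .
\]
\item[(b)] For every $\varepsilon\in[0,1]$ and every certificate $U$ on $\BV$, some $P\in\BV$ with $\CE\le\varepsilon$ satisfies
\[
P\big(U-\CE\ge c\min\{q(\varepsilon),r_{\max}\}\big)\ge\tfrac12 .
\]
\end{enumerate}
\end{prop}
The proof is in Appendix~\ref{app-lower}.

\paragraph{Adaptation Is Free} Part (a) allows the procedure to know $\Phi$, so not knowing it costs only a constant factor. If a point estimator has error at most $r$ with probability $1-\delta$, adding $r$ to it gives a certificate with gap at most $2r$ on that event. Hence $r_\Phi+\sqrt{\log(1/\delta)/n}$ is also the minimax rate for estimating $\CE$ on $\BV(\Phi)$.

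\paragraph{The Threshold for the Parametric Rate} Fix $V$, $\delta$ and $\Phi$. By \eqref{eq-rate}, $nr_\Phi^2=V\Phi(\rho_\Phi)/(\rho_\Phi\log n)$, and $\log n\asymp\log(1/\rho_\Phi)$. As $n$ grows, $\rho_\Phi$ tends to zero and the ratio of consecutive values tends to one. So the rate $n^{-1/2}$ is attainable on $\BV(\Phi)$ if and only if
\[
\Phi(t)=O\big(t\log(1/t)\big)\quad\text{as }t\to0 .
\]

\section{Related Work}
\paragraph{Bounded Variation} The setting and the division into training and validation data follow \citet{ciosek}. \citet{chatterjee} estimate the squared $L_2$ calibration error at rate $n^{-1/2}$ under bounded variation. That functional is smooth and does not determine $\CE$. \citet{dimitriadis} give confidence bands for monotone calibration functions.

\paragraph{Smoothness and Perturbation} \citet{futami} and \citet{wang} obtain the exponent $1/3$ for Lipschitz calibration functions. \citet{lee} find the minimax rate for testing perfect calibration under H\"older smoothness, which is $n^{-2/5}$ at smoothness one. \citet{ciosek} also enforce smoothness by perturbing the scores, and \citet{ciosek2} obtain fast rates for a second-order calibration error in this way. Those guarantees concern the perturbed classifier.

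\paragraph{Non-Smooth Functionals} Estimating an $L_1$ norm through unbiased estimates of a trigonometric or polynomial approximation, with lower bounds by moment matching, is due to \citet{lepski} and \citet{cai}. \citet{han} prove that $(n\log n)^{-1/3}$ is the minimax rate in Gaussian white noise over Besov balls $B^1_{p,\infty}$ with $p<\infty$. The first row of Table~\ref{tab-rates} is the counterpart of their result for binary labels and an arbitrary unknown score distribution. They do not treat margins or adaptive intervals. Lemma~\ref{lem-poisson} is an instance of the Fock space identity for Poisson processes \citep{last}.

\paragraph{Tolerant Testing} The power law in $q(\varepsilon)$ reflects the trade-off between tolerance and separation that \citet{canonne} and \citet{kania} established, up to logarithms, in discrete and Gaussian models. Proposition~\ref{prop-small} realizes this trade-off for calibration, at all error levels at once.

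\paragraph{Variational and Asymptotic Methods} \citet{berta} estimate calibration errors through a variational form and a fitted recalibration function, which is the role of $\Lambda_k$ here. \citet{whitehouse} smooth the absolute value to obtain asymptotically valid intervals for $\CE$. In contrast, our coverage holds in finite samples and needs no margin condition. For the mean of a bounded variable, combining finite-sample coverage with asymptotic efficiency goes back to \citet{romano}.

\section{Practical Advice}
\begin{tcolorbox}
For fixed $V$ and $\delta$, the sample size needed for a gap $\gamma$ depends on the classifier. It has order $\gamma^{-2}$ for transversal crossings, $\gamma^{-5/2}$ for a calibrated classifier, and $\gamma^{-3}/\log(1/\gamma)$ in the worst case. There is no need to decide in advance which case applies.
\end{tcolorbox}

\section{Conclusions}
Bounded variation supports much faster certificates than the rate $n^{-1/4}$ suggests. We found the optimal gap for every concave margin profile and every error level, and attained all of these rates with one procedure.

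\section{Limitations}
Our results concern rates and one asymptotic constant, and we report no experiments. The constant $A$ is not optimized and is too large for Proposition~\ref{prop-main} to be useful at typical sample sizes. Optimality is over classes of classifiers. The hard examples are not monotone, so the monotone subclass may be easier. We do not determine the best dependence on $\delta$ in Proposition~\ref{prop-small}.

\begin{thebibliography}{99}
\bibitem[Berta et al.(2026)]{berta} E.~Berta, S.~Braun, F.~Bach, M.~I.~Jordan and D.~Holzm\"uller. V-ECE: Estimating general expected calibration errors. arXiv:2602.24230, 2026.
\bibitem[Cai and Low(2011)]{cai} T.~T.~Cai and M.~G.~Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 2011.
\bibitem[Canonne et al.(2022)]{canonne} C.~L.~Canonne, A.~Jain, G.~Kamath and J.~Li. The price of tolerance in distribution testing. \emph{COLT}, 2022.
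\bibitem[Catoni(2012)]{catoni} O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Annales de l'IHP Probabilit\'es et Statistiques}, 2012.
\bibitem[Chatterjee and Barber(2026)]{chatterjee} A.~Chatterjee and R.~F.~Barber. A ranking approach for measuring calibration. arXiv:2609.13100, 2026.
\bibitem[Ciosek et al.(2025)]{ciosek} K.~Ciosek, N.~Felicioni, S.~Ghiassian, J.~Elenter Litwin, F.~Tonolini, D.~Gustafsson, E.~Garcia-Martin, C.~Barcena Gonzalez and R.~Bertrand-Lalo. Measuring uncertainty calibration. arXiv:2512.13872, 2025.
\bibitem[Ciosek et al.(2026)]{ciosek2} K.~Ciosek, B.~Rafiee, S.~Ghiassian and N.~Felicioni. The minimax rate of perturbed second-order calibration. arXiv:2605.07808, 2026.
\bibitem[Dimitriadis et al.(2023)]{dimitriadis} T.~Dimitriadis, L.~D\"umbgen, A.~Henzi, M.~Puke and J.~Ziegel. Honest calibration assessment for binary outcome predictions. \emph{Biometrika}, 2023.
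\bibitem[Futami and Fujisawa(2024)]{futami} F.~Futami and M.~Fujisawa. Information-theoretic generalization analysis for expected calibration error. \emph{NeurIPS}, 2024.
\bibitem[Gupta et al.(2020)]{gupta} C.~Gupta, A.~Podkopaev and A.~Ramdas. Distribution-free binary classification: prediction sets, confidence intervals and calibration. \emph{NeurIPS}, 2020.
\bibitem[Han et al.(2020)]{han} Y.~Han, J.~Jiao and R.~Mukherjee. On estimation of $L_r$-norms in Gaussian white noise models. \emph{Probability Theory and Related Fields}, 2020.
\bibitem[Kania et al.(2025)]{kania} L.~Kania, T.~Manole, L.~Wasserman and S.~Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717, 2025.
\bibitem[Last and Penrose(2011)]{last} G.~Last and M.~D.~Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. \emph{Probability Theory and Related Fields}, 2011.
\bibitem[Lee et al.(2023)]{lee} D.~Lee, X.~Huang, H.~Hassani and E.~Dobriban. T-Cal: An optimal test for the calibration of predictive models. \emph{JMLR}, 2023.
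\bibitem[Lepski et al.(1999)]{lepski} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 1999.
\bibitem[Mammen and Tsybakov(1999)]{mammen} E.~Mammen and A.~B.~Tsybakov. Smooth discrimination analysis. \emph{Annals of Statistics}, 1999.
\bibitem[Romano and Wolf(2000)]{romano} J.~P.~Romano and M.~Wolf. Finite sample nonparametric inference and large sample efficiency. \emph{Annals of Statistics}, 2000.
\bibitem[Wang(2026)]{wang} J.~Z.~Wang. The verification tax: Fundamental limits of AI auditing in the rare-error regime. arXiv:2604.12951, 2026.
\bibitem[Whitehouse et al.(2025)]{whitehouse} J.~Whitehouse, Q.~Chen, M.~Austern and V.~Syrgkanis. Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780, 2025.
\end{thebibliography}

\appendix

\section{Auxiliary Lemmas}\label{app-aux}
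\subsection{The Smooth Absolute Value}
\begin{proof}[Proof of Lemma~\ref{lem-g}]
The function $g$ is even, with $|g'|\le1$ and $g''=2\kappa\in[0,3/\pi]$. It is entire because $\kappa$ is.

(i) For $x\ge0$ we have $\beta(x)=2\int_x^\infty(u-x)\kappa(u)\,du$, whose derivative lies in $[-1,0]$. The upper bounds follow from
\[
\beta(0)\le\frac3\pi\int_0^\infty\min\{u,u^{-3}\}\,du=\frac3\pi,\qquad
\beta(x)\le\frac3\pi\int_x^\infty\frac{u-x}{u^4}\,du=\frac1{2\pi x^2}.
\]
For the lower bound, restrict the integral to $[x+1,x+1+\pi]$, over which $\sin^4$ integrates to $3\pi/8$. This gives $\beta(x)\ge\frac98(x+5)^{-4}$.

(ii) The $i$-th derivative of $\sin x/x$ has modulus $\frac12|\int_{-1}^1t^ie^{\mathrm itx}dt|$. Bounding directly or integrating by parts, this is at most $\omega=\min\{1,2/|x|\}\le7/(|x|+5)$. For $j\ge2$, the Leibniz rule for four factors gives $|g^{(j)}(x)|\le4^{j-2}\omega^4$. By (i), $\omega^8\le\omega^4\le7^4\beta(x)$. The claim follows since $7^4/16^2<10$.

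(iii) The first two inequalities hold because $g$ is even, convex and $1$-Lipschitz. On $[-1,1]$ we have $g''\ge\frac3\pi\sin^41>\frac25$, so $g_0(x)\ge x^2/5$ there. For $|x|>1$ we have $5g_0(x)\ge1$, so $|x|\le g(x)\le g_0(x)+1\le g_0(x)+\sqrt{5g_0(x)}$.
\end{proof}

\subsection{Buckets and Signs}
\begin{proof}[Proof of Lemma~\ref{lem-buckets}]
Let $F$ be the distribution function of $s$, and let $o$ be the uniform tie-breaker of a point. The rank $F(s-)+o\,(F(s)-F(s-))$ is uniform on $[0,1]$. Almost surely, ranks induce our ordering and $s$ is a nondecreasing function of the rank. Buckets are intervals of ranks, each consisting of $k$ of the $N$ spacings of $N-1$ uniform points.

If $k=N$ then $mP(B)=1$. Otherwise $P(B)$ has the law of the $k$-th order statistic of these points, and the Chernoff bounds give
\begin{align*}
\Pr\big(P(B)>2k/N\big)&\le\Pr\big(\mathrm{Bin}(N,2k/N)\le k\big)\le e^{-k/4},\\
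\Pr\big(P(B)<k/(2N)\big)&\le\Pr\big(\mathrm{Bin}(N,k/(2N))\ge k\big)\le e^{-k/6}.
\end{align*}
Both are at most $e^{-\ell}$. Suppose $mP(B)\le2$. The sum that defines $\sigma_B$ has mean $k\theta_B$, variance at most $2k$, and centered terms bounded by $2$. By Bernstein's inequality, it is within $2\sqrt{k\ell}+\frac43\ell\le3\sqrt{k\ell}$ of its mean except with probability $2e^{-\ell}$. This implies the second part of \eqref{eq-good}. There are at most $N$ buckets over all scales, so a union bound proves the first claim.

As a function of the rank, $\Delta$ has variation at most $W$. Let $\bar\Delta$ be its conditional mean given the bucket. The mean absolute deviation of a bounded variable is at most half its range, and the ranges of $\Delta$ on the buckets sum to at most $W$. Since $P(B)\le2/m$, we get $\E|\Delta-\bar\Delta|\le W/m$. As $\CE_k=\E|\bar\Delta|$, this proves $\CE\le\CE_k+W/m$.

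On $B$ we have $|\theta_B|\ge|\bar\Delta|/2$ and $1/m\le2P(B)$. By Lemma~\ref{lem-g}(i),
\[
b_\rho\le2\rho\,\E\beta\Big(\frac{\bar\Delta}{2\rho}\Big)\le2\rho\,\E\beta\Big(\frac{\Delta}{2\rho}\Big)+\frac Wm\le2\rho\,\E\min\Big\{1,\frac{\rho^2}{\Delta^2}\Big\}+\frac Wm .
\]
The last expectation equals $\int_\rho^\infty2\rho^2t^{-3}P(|\Delta|\le t)\,dt$. It is at most $2\Phi(\rho)$, because $\Phi(t)\le\Phi(\rho)t/\rho$ for $t\ge\rho$.
\end{proof}

\subsection{Moments of the Bucket Estimates}
\begin{proof}[Proof of Lemma~\ref{lem-poisson}]
Write $x=x_B$, $v=v_B$ and $z_i=Z_i/(k\rho)$. The number $\nu$ of kept points in $B$ is Poisson with mean $NP(B)$, and given $\nu$ the points are independent draws from $P(\cdot\mid B)$. Hence
\[
\E\prod_i(1+az_i)(1+bz_i)=\exp\{(a+b)x+abv\}.
\]
Comparing coefficients of $a^pb^{p'}$ gives
\[
\E e_p=\frac{x^p}{p!},\qquad \E[e_pe_{p'}]=\sum_{j\le\min(p,p')}\frac{v^j}{j!}\,\frac{x^{p-j}}{(p-j)!}\,\frac{x^{p'-j}}{(p'-j)!}.
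\]
Multiply by $f^{(p)}(0)$ and by $f^{(p)}(0)f^{(p')}(0)$ respectively, sum, and use the Taylor series of $f^{(j)}$ at zero. The interchanges are justified because $\sum_pC^p|e_p|\le(1+C/(k\rho))^\nu$ is square integrable for every $C>0$.
\end{proof}

\section{The Oracle Length}\label{app-oracle}
\begin{proof}[Proof of Corollary~\ref{cor-oracle}]
Use \eqref{eq-interval} with $N\asymp n/\sqrt{\log n}$ and $\delta_1=1/n$, so that $M/n\to1$. Let $\delta'=\delta-1/n-6M^{-1/4}$, and output $[0,1]$ if $\delta'\le0$. Otherwise let $\hat v$ be the unbiased sample variance of $\xi$ on the validation set, and take
\[
w=M^{-1/2}\Big(z_{\delta'/2}\sqrt{\hat v+M^{-1/4}}+M^{-1/8}\Big).
\]

\emph{Coverage.} Condition on the training data. The variance of $\xi$ is $v=\E Z^2-\Lambda_{\hat k}^2$. The statistic $\hat v$ is a $U$-statistic of order two with kernel in $[0,2]$, so its variance is at most $2/M$. Thus $v\le\hat v+M^{-1/4}$ except with probability $2M^{-1/2}$.

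If $v<M^{-1/2}$, Chebyshev's inequality gives $\Pr(|\bar\xi-\Lambda_{\hat k}|>w)\le M^{-1/4}$. If $v\ge M^{-1/2}$, the Berry--Esseen theorem bounds the Kolmogorov distance between the standardized mean and the normal law by
\[
\frac{\E|\xi-\E\xi|^3}{v^{3/2}\sqrt M}\le\frac{2}{\sqrt{vM}}\le2M^{-1/4}.
\]
In both cases $\Pr(|\bar\xi-\Lambda_{\hat k}|>w)\le\delta'+6M^{-1/4}$. Lemma~\ref{lem-regret} now gives coverage $1-\delta$.

\emph{Length.} Here constants may depend on $V$ and $\Gamma$, and we may assume $\Gamma\ge1$. Apply \eqref{eq-length} with $\Phi(t)=\min\{1,\Gamma t\}$ and $k\asymp\sqrt{N/\log N}$. Then $\rho_k^2\asymp1/m\asymp(N\log N)^{-1/2}$, $A\lesssim N^{1/5}$ and $A\ell\rho_k\to0$. So, with probability at least $1-1/n$,
\[
R_{\hat k}^+-R_{\hat k}^-\lesssim(N\log N)^{-1/2}\asymp n^{-1/2}(\log n)^{-1/4}.
\]
On the same event, $R_{\hat k}\le A(R_{\hat k}^+-R_{\hat k}^-)\to0$. Hence $v-\tau_P^2$ and $\hat v-\tau_P^2$ tend to zero in probability, uniformly in $P$. Therefore $\sqrt n\,w=z_{\delta/2}\tau_P+o_P(1)$.
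\end{proof}

\section{Lower Bounds}\label{app-lower}
\subsection{A Family of Classifiers}
Fix an integer $m\ge1$, a mass $\mu\in(0,1]$ and $\zeta\in[0,1/8]$. Divide $J=[3/8,1/2)$ into $m$ equal half-open cells. Let $\phi$ rise linearly from $0$ to $1$ across each cell. With probability $\mu$ the score is uniform on $J$, and otherwise it equals $1$. For $\theta\in[-1/8,1/8]^m$, let $P_\theta$ have calibration function
\[
\eta(s)=\begin{cases}3/8,&s<3/8,\\ s+\zeta\phi(s)+\theta_j,&s\text{ in cell }j,\\ 0,&s\ge1/2.\end{cases}
\]
Writing $\|\theta\|=\frac1m\sum_j|\theta_j|$, we have
\begin{equation}\label{eq-family}
\mathrm{TV}(\eta)\le\tfrac58+2m(\zeta+\|\theta\|),\qquad\big|\CE-(1-\mu)-\mu\|\theta\|\big|\le\mu\zeta .
\end{equation}

\begin{lemma}[Hidden Oscillations]\label{lem-hard}
There are absolute constants $c_0,C_1>0$ with the following property. Let $a,\rho>0$ and an integer $K\ge1$ satisfy $\zeta\le a\rho/8$ and
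\begin{equation}\label{eq-five}
\max\Big\{a,\ \ \rho K,\ \ \frac{n\mu\rho^2K}{m},\ \ \frac{ma\rho}{V},\ \ ma^4e^{-K}\Big\}\le c_0 .
\end{equation}
Suppose that $P_\theta(U\ge\CE)\ge7/8$ whenever $P_\theta\in\BV$. Then some $P_\theta\in\BV$ has
\[
\|\theta\|\le C_1a^2\rho\qquad\text{and}\qquad P_\theta(U-\CE\ge\mu a\rho/4)\ge\tfrac12 .
\]
If $K=1$, we can take $\theta=0$.
\end{lemma}
\begin{proof}
Throughout, $c_0$ is taken small enough for the stated inequalities to hold.

\emph{Two priors.} Fix an even real Schwartz function $\varphi$ with $\int\varphi(x)e^{\mathrm i\omega x}dx=1$ for $|\omega|\le1$. Let
\[
f(x)=\tfrac12\varphi(x+a)+\tfrac12\varphi(x-a)-\varphi(x).
\]
Its Fourier transform equals $\cos(a\omega)-1$ on $[-1,1]$. In particular its positive and negative parts $f_+$ and $f_-$ have the same integral $z$. By Taylor's theorem, $\int(1+x^2)|f|\le C_0a^2$ for an absolute constant $C_0$. Let $T_0$ and $T_1$ have the laws
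\[
\frac{\mathbf d_0+f_+(x)\,dx}{1+z}\qquad\text{and}\qquad\frac{\frac12\mathbf d_a+\frac12\mathbf d_{-a}+f_-(x)\,dx}{1+z},
\]
where $\mathbf d_x$ is the point mass at $x$. Their characteristic functions agree on $[-1,1]$. Each of $\Pr(T_0\ne0)$, $\Pr(|T_1|\ne a)$ and $\E|T_0|$ is at most $C_0a^2$. Also $\E|T_1|\le2a$, and $\E T_b^2\le(1+C_0)a^2$ for $b\in\{0,1\}$.

Under prior $b$, the $\theta_j$ are independent copies of $\rho K\sin(T_b/K)$. This variable is bounded in modulus by $\rho K\le1/8$ and by $\rho|T_b|$. Let $M_{b,l}$ be its $l$-th moment. For $l\le K$, the function $\sin^l(x/K)$ has all its frequencies in $[-1,1]$. Therefore
\begin{equation}\label{eq-moments}
M_{0,l}=M_{1,l}\quad(l\le K),\qquad |M_{b,l}|\le(1+C_0)a^2(\rho K)^l\quad(l\ge2).
\end{equation}
If $K=1$, take instead $T_0=0$ and $T_1$ uniform on $\{-a,a\}$. The bounds above and \eqref{eq-moments} still hold.

\emph{Separation.} By Markov's inequality, prior $0$ gives probability at least $0.9$ to the event $\|\theta\|\le10C_0a^2\rho$. We set $C_1=10C_0$ and note that $C_1a^2\rho\le a\rho/8$. Similarly, prior $1$ gives probability at least $0.9$ to the event that $\|\theta\|\le40a\rho$ and $|T_1|=a$ in at least nine tenths of the cells. In such a cell $|\theta_j|\ge\frac56a\rho$, so $\|\theta\|\ge\frac34a\rho$ on this event.

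By \eqref{eq-family} and \eqref{eq-five}, both events imply $P_\theta\in\BV$. Put $c_*=1-\mu+\mu a\rho/2$. By \eqref{eq-family}, $\CE\le c_*-\mu a\rho/4$ on the first event and $\CE\ge c_*$ on the second.

\emph{Indistinguishability.} Let $Q_b$ be the law of the sample under prior $b$. The scores have the same law under $Q_0$ and $Q_1$. Given the scores, the label vectors of different cells are independent.

Consider a cell with $\nu$ points. As a reference law, take independent labels with means $p_i=s_i+\zeta\phi(s_i)\in[3/8,5/8]$. Under this law, the variables $Y_i=(y_i-p_i)/(p_i(1-p_i))$ are independent and centered, with variance at most $5$. The likelihood ratio at height $\theta_j$ is $\prod_i(1+\theta_jY_i)$. Under prior $b$ it is therefore $\mathcal L_b=\sum_lM_{b,l}\,e_l(Y)$. We have $\mathcal L_0\ge\Pr(T_0=0)\ge1/2$, and the $e_l(Y)$ are orthogonal. So the Kullback--Leibler divergence in this cell is at most
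\[
\E_{\mathrm{ref}}\frac{(\mathcal L_1-\mathcal L_0)^2}{\mathcal L_0}\le2\sum_{l>K}(M_{1,l}-M_{0,l})^2\binom\nu l5^l .
\]
Since $\nu\sim\mathrm{Bin}(n,\mu/m)$, we have $\E\binom\nu l\le(n\mu/m)^l/l!$. Sum over the cells and use \eqref{eq-five}, \eqref{eq-moments} and $l!\ge(K/e)^l$ for $l>K$. This gives
\[
\mathrm{KL}(Q_1\|Q_0)\le8(1+C_0)^2ma^4\sum_{l>K}(5ec_0)^l\le8(1+C_0)^2ma^4e^{-K}\le\tfrac1{50}.
\]
By Pinsker's inequality, $Q_0$ and $Q_1$ are within $0.1$ in total variation.

\emph{Conclusion.} Validity gives $Q_1(U\ge c_*)\ge0.9\cdot\frac78>0.78$, so $Q_0(U\ge c_*)>0.68$. Thus, under prior $0$, the event $U\ge c_*$ and the first separation event hold together with probability above $0.58$. Some $\theta$ in that separation event therefore has $P_\theta(U\ge c_*)\ge1/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-lower}}
Below, $\gamma>0$ is a sufficiently small absolute constant. For part (a), it suffices to prove the bound for each of the two terms separately.

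\paragraph{Part (a), First Term} Choose
\[
a=\gamma,\quad\rho=\gamma\rho_\Phi,\quad\zeta=a\rho/8,\quad\mu=\Phi(\zeta/2),\quad m=\lceil V/\rho_\Phi\rceil,\quad K=\lceil\log n\rceil .
\]
On each cell, $\Delta$ is uniform on an interval of length $\zeta$. At $s=1$ we have $|\Delta|=1$. So for every $\theta$ and every $t<1$, concavity gives
\[
P_\theta(|\Delta|\le t)\le\mu\min\{1,2t/\zeta\}\le\Phi(t).
\]
Hence every $P_\theta$ in $\BV$ lies in $\BV(\Phi)$, and $U$ is valid for it.

We have $\gamma^2\Phi(\rho_\Phi)/16\le\mu\le\Phi(\rho_\Phi)$, $\rho_\Phi\le n^{-1/8}$ and $m\le2V/\rho_\Phi\le2n$. By \eqref{eq-rate}, for $n\ge n_0$ the five quantities in \eqref{eq-five} are at most $\gamma$, $\gamma$, $2\gamma^2$, $2\gamma^2$ and $2\gamma^4$. Lemma~\ref{lem-hard} gives a gap of at least $\mu a\rho/4\ge\gamma^4r_\Phi/64$.

\paragraph{Part (a), Second Term} Let $\eta\equiv1$. Let $P_u$ put mass $\frac12+u$ on $s=0$ and $\frac12-u$ on $s=\frac12$, where $0\le u<\frac12$. Then $P_u(|\Delta|\le t)\le t$, so $P_u\in\BV(\Phi)$. Its calibration error is $\frac34+\frac u2$.

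Choose $u$ with $1-4u^2=\delta^{1/(3n)}$, so that $u\asymp\sqrt{\log(1/\delta)/n}$. The likelihood ratio of the sample under $P_0$ against $P_u$ has second moment $(1-4u^2)^{-n}=\delta^{-1/3}$ under $P_u$. Validity at $P_u$ and Cauchy--Schwarz give
\[
P_0\big(U<\tfrac34+\tfrac u2\big)\le\sqrt{\delta\cdot\delta^{-1/3}}\le\tfrac12 .
\]
So the gap at $P_0$ is at least $u/2$ with probability at least $1/2$.

\paragraph{Part (b)} Take $\mu=1$ and $\zeta=0$, so that $\CE=\|\theta\|$. First suppose $n^{-1/2}\le\varepsilon\le r_{\max}$. Choose
\[
K=\lceil2\log(e+n\varepsilon^2)\rceil,\quad q=\Big(\frac{V\varepsilon^2}{nK}\Big)^{1/5},\quad m=\Big\lceil\frac Vq\Big\rceil,\quad a=\frac{\gamma\varepsilon}{q},\quad\rho=\frac{\gamma q^2}{\varepsilon}.
\]
Then $q\asymp q(\varepsilon)$ and $m\le2V/q$. For $n\ge n_0$, the conditions \eqref{eq-five} follow from
\begin{gather*}
a\le\gamma(K/\log n)^{1/5}\le2\gamma,\qquad \rho K\le\gamma K^{3/5}n^{-1/10}\le\gamma,\qquad n\rho^2K/m\le\gamma^2,\\
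ma\rho/V\le2\gamma^2,\qquad ma^4e^{-K}\le2\gamma^4n\varepsilon^2Ke^{-K}\le2\gamma^4Ke^{-K/2}\le2\gamma^4 .
\end{gather*}
Lemma~\ref{lem-hard} gives a classifier with $\CE\le C_1\gamma^3\varepsilon\le\varepsilon$ whose gap is at least $\gamma^2q/4$ with probability at least $1/2$.

If $\varepsilon<n^{-1/2}$, take $K=1$ and define $q,m,a,\rho$ by the same formulas with $n^{-1/2}$ in place of $\varepsilon$. The displayed inequalities still hold, and $q=V^{1/5}n^{-2/5}\asymp q(\varepsilon)$. The lemma now gives a classifier with $\CE=0$.

If $\varepsilon>r_{\max}$, use the classifier obtained at error level $r_{\max}$. This suffices because
\[
q(r_{\max})^5\ge\frac{Vr_{\max}^2}{n\log(e+n)}\gtrsim r_{\max}^5 .
\]
This completes the proof. \qed

\end{document}
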